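\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{LEMMA}[section]
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{algorithm}{ALGORITHM}[section]
\newtheorem{example}{EXAMPLE}[section]

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill $\Box$\par\medskip}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}

\title{On the Convergence of the Accelerated Riccati Iteration Method between Lower and Upper Solutions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Rajasingam and Xu, arXiv:1705.07748, on the accelerated Riccati iteration method for the continuous coupled algebraic Riccati equation. Suppose that the shifted coefficient pairs are detectable and that the method starts from a positive semidefinite lower solution lying below an upper solution. Then each step has a unique positive semidefinite solution, which is stabilizing, and the iterates are lower solutions that increase and stay below the upper solution. The proof examines a single update by means of an intermediate value property. It uses neither the existence theorem for stabilizing solutions nor Willems' comparison lemma, and it shows two of the original hypotheses to be redundant. Under the same assumptions, the argument also shows that the accelerated method is never behind the regular one and that enlarging the shifts improves none of its iterates.
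\end{abstract}

\noindent {\bf Keywords}: continuous coupled algebraic Riccati equation, accelerated iteration method, lower and upper solutions, intermediate value property, monotone convergence

\noindent {\bf AMS Subject Classification}: 15A24, 15B48, 65F45, 93B40

\section{Introduction}
\label{intro}

Matrices below are real and $n \times n$. For symmetric $X$ and $Y$, we write $X \succeq Y$, or $Y \preceq X$, if $X-Y$ is positive semidefinite. Tuples $X=(X_1,\ldots,X_N)$ of symmetric matrices are compared componentwise, and $\langle N \rangle=\{1,\ldots,N\}$. The words increasing and decreasing are meant in the weak sense.

Our subject is the continuous coupled algebraic Riccati equation (CCARE)
\be
\label{ccare}
\cR_i(X):=A_i^TX_i+X_iA_i-X_iS_iX_i+\sum_{j \ne i}\delta_{i,j}X_j+Q_i=0, \quad i \in \langle N \rangle,
\ee
with $S_i \succeq 0$, $Q_i \succeq 0$, and $\delta_{i,j} \ge 0$. It governs the quadratic optimal control of Markovian jump linear systems; see \cite{AboFreJan94, Iva08}. Writing $\cR=(\cR_1,\ldots,\cR_N)$, we call $X$ a lower solution if $\cR(X) \succeq 0$ and an upper solution if $\cR(X) \preceq 0$. Without the coupling terms, each equation in (\ref{ccare}) is a continuous algebraic Riccati equation (CARE),
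\be
\label{care}
F(Z):=A^TZ+ZA-ZSZ+Q=0.
\ee

A matrix is stable if its eigenvalues have negative real parts. The pair $(A,S)$ is stabilizable if $A-SK$ is stable for some $K$, and $(A,Q)$ is detectable if $A-KQ$ is stable for some $K$.

Two methods reduce (\ref{ccare}) to a sequence of CAREs. Given shifts $\rho_i \ge 0$, put, for a symmetric matrix $Z$ and a tuple $X$,
\begin{align*}
W_i(X)&=\sum_{j \ne i}\delta_{i,j}X_j+2\rho_iX_i,\\
F_i(Z;X)&=(A_i-\rho_iI)^TZ+Z(A_i-\rho_iI)-ZS_iZ+Q_i+W_i(X).
\end{align*}
The first method is the Riccati iteration method of Costa and do Val \cite{CosVal04}.

\begin{algorithm}
\label{ricca}
Start from $X^{(0)} \succeq 0$. For $k=0,1,2,\ldots$ and $i \in \langle N \rangle$, find $X_i^{(k+1)} \succeq 0$ with
$$F_i\big(X_i^{(k+1)};X^{(k)}\big)=0.$$
\end{algorithm}

The second is Ivanov's accelerated method \cite{Iva08}, its Gauss--Seidel variant.

\begin{algorithm}
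\label{accel}
Start from $X^{(0)} \succeq 0$. For $k=0,1,2,\ldots$ and $i=1,\ldots,N$ in turn, find $X_i^{(k+1)} \succeq 0$ with
$$F_i\big(X_i^{(k+1)};X_1^{(k+1)},\ldots,X_{i-1}^{(k+1)},X_i^{(k)},\ldots,X_N^{(k)}\big)=0.$$
\end{algorithm}

Ivanov asked when Algorithm \ref{accel} converges monotonically, and whether it outpaces Algorithm \ref{ricca}. Rajasingam and Xu \cite{RajXu17} answered both questions. Their main result, \cite[Theorem 2.1]{RajXu17}, concerns a positive semidefinite lower solution $X^{(0)}$ below an upper solution $\hat X$. It asserts that the iterates are well defined, increase, remain lower solutions, and stay below $\hat X$, provided that for each $i$
\begin{itemize}
\item[(a)] $(A_i-\rho_iI,Q_i)$ is detectable,
\item[(b)] $(A_i-\rho_iI,S_i)$ is stabilizable, and
\item[(c)] $A_i-\rho_iI-S_i\hat X_i$ is stable.
\end{itemize}
Their proof, the only one known to us, is an induction on $k$ containing three inductions on $i$. It rests on three lemmas: the existence and uniqueness theorem for the stabilizing solution of a CARE, the comparison lemma of Willems \cite{Wil71}, and the persistence of detectability when $Q$ grows. The first two are quoted without proof. A later analysis of a related iteration for stochastic Riccati equations \cite{HuaKuoLiLin24} also relies on the existence theorem, and it obtains an analogue of (c) in the course of its induction.

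The purpose of this paper is to give a simpler proof that quotes no result on Riccati equations. There are two changes. First, instead of producing the new iterate by the existence theorem and then comparing it with the old iterate and with $\hat X_i$, we find it directly between those two matrices, because $F_i$ has opposite signs there. Existence, monotonicity, and boundedness come in one step, in which stability plays no part. Second, we show that an update of even a single component carries a lower solution to a lower solution, which removes the nested inductions. Hypotheses (b) and (c) are never used.

The ingredients are classical. Lemma \ref{ivp} combines the monotonicity and comparison arguments for Riccati differential equations; see \cite{PouPetGevBit86}, \cite[Chapter 4]{AboFreIonJan03}, and, for more general equations, \cite{DraFreHocMor04}. Lemma \ref{uniq} is the elementary uniqueness part of the theory of Wonham \cite{Won68} and Ku\v{c}era \cite{Kuc72}. Trapping Gauss--Seidel iterates between lower and upper solutions goes back, for systems in $\mathbb R^N$, at least to \cite{OrtRhe67, Rhe70}. What we add is their use to shorten and sharpen the analysis in \cite{RajXu17}.

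\section{Convergence of Accelerated Riccati Iteration Method}
\label{conv}

We need two facts about the map $F$ in (\ref{care}). The first is the intermediate value property.

\begin{lemma}
\label{ivp}
Let $S$, $Q$, $L$, $U$ be symmetric, with $L \preceq U$ and $F(L) \succeq 0 \succeq F(U)$. Then $F$ has a symmetric zero between $L$ and $U$.
\end{lemma}
\bp
For continuous $M(t)$ and differentiable symmetric $D(t)$ on an interval $[0,\tau)$,
\be
\label{pos}
\dot D \succeq M^TD+DM \ \mbox{ and } \ D(0) \succeq 0 \quad \Longrightarrow \quad D(t) \succeq 0 \ \mbox{ for all } t.
\ee
Indeed, $x^TDx$ increases along every solution of $\dot x=-Mx$, and the value of $x$ at a given time $t$ can be prescribed freely.

Solve $\dot Z=F(Z)$, $Z(0)=L$, in the space of symmetric matrices, on the maximal interval $[0,\tau)$. Then (\ref{pos}) applies to $D=\dot Z$, since $D(0)=F(L) \succeq 0$ and
$$\dot D=M^TD+DM, \qquad M=A-SZ.$$
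It also applies to $D=U-Z$, since $D(0)=U-L \succeq 0$ and
$$\dot D \succeq F(U)-F(Z)=M^TD+DM, \qquad M=A-\tfrac12S(U+Z).$$
So $Z(t)$ increases from $L$ and stays below $U$. Being bounded and monotone, it exists for all $t \ge 0$ and has a limit $Z_\infty$ between $L$ and $U$. Letting $t \to \infty$ in $Z(t+1)-Z(t)=\int_t^{t+1}F(Z(s))\,ds$ gives $F(Z_\infty)=0$.
\ep

The second fact identifies the zero.

\begin{lemma}
\label{uniq}
Let $S,Q,W \succeq 0$ and let $(A,Q)$ be detectable. Then $F(Z)+W=0$ has at most one solution $Z \succeq 0$, and for such a solution $A-SZ$ is stable.
\end{lemma}
\bp
With $C=A-SZ$, the equation reads $C^TZ+ZC+ZSZ+Q+W=0$. If $Cu=\lambda u$ with $u \ne 0$ and ${\rm Re}\,\lambda \ge 0$, then
$$2({\rm Re}\,\lambda)\,u^\ast Zu+(Zu)^\ast S(Zu)+u^\ast Qu+u^\ast Wu=0.$$
No term is negative, so $SZu=Qu=0$. Hence $(A-KQ)u=\lambda u$ for every $K$, contradicting detectability. Thus $C$ is stable.

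If $\tilde Z \succeq 0$ is also a solution and $\tilde C=A-S\tilde Z$, subtracting the equations gives $C^T(Z-\tilde Z)+(Z-\tilde Z)\tilde C=0$. So $e^{tC^T}(Z-\tilde Z)e^{t\tilde C}$ is constant. It tends to $0$ as $t \to \infty$, whence $Z=\tilde Z$.
\ep

The definition of $F_i$ shows that
\be
\label{two}
F_i(X_i;X)=\cR_i(X), \qquad F_i(Z;X) \preceq F_i(Z;Y) \ \mbox{ if } X \preceq Y.
\ee
To {\it update} a tuple $X$ on a set $J \subseteq \langle N \rangle$ is to replace $X_i$, for each $i \in J$, by a positive semidefinite zero of $F_i(\,\cdot\,;X)$. One iteration of Algorithm \ref{accel} consists of the successive updates on $\{1\},\ldots,\{N\}$. One iteration of Algorithm \ref{ricca} is the update on $\langle N \rangle$.

We now prove the main theorem. For Algorithm \ref{accel} it is \cite[Theorem 2.1]{RajXu17}, and for Algorithm \ref{ricca} it is \cite[Theorem 2.3]{RajXu17}, in both cases without (b) and (c).

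\begin{theorem}
\label{main}
Suppose that $0 \preceq X^{(0)} \preceq \hat X$, that $\cR(X^{(0)}) \succeq 0 \succeq \cR(\hat X)$, and that $(A_i-\rho_iI,Q_i)$ is detectable for each $i$. Then, for either algorithm and all $k \ge 0$,
\begin{itemize}
\item[(i)] each $X_i^{(k+1)} \succeq 0$ exists and is unique, and $A_i-\rho_iI-S_iX_i^{(k+1)}$ is stable;
\item[(ii)] $X^{(k+1)} \succeq X^{(k)}$;
\item[(iii)] $\cR(X^{(k)}) \succeq 0$;
\item[(iv)] $X^{(k)} \preceq \hat X$.
\end{itemize}
\end{theorem}
\bp
The set $\cK=\{X : 0 \preceq X \preceq \hat X,\ \cR(X) \succeq 0\}$ contains $X^{(0)}$. Take any $X \in \cK$ and any $i$. By (\ref{two}),
$$F_i(X_i;X)=\cR_i(X) \succeq 0, \qquad F_i(\hat X_i;X) \preceq \cR_i(\hat X) \preceq 0.$$
By Lemma \ref{ivp}, $F_i(\,\cdot\,;X)$ has a zero $Z$ with $X_i \preceq Z \preceq \hat X_i$. By Lemma \ref{uniq} with $W=W_i(X) \succeq 0$, this is its only positive semidefinite zero, and $A_i-\rho_iI-S_iZ$ is stable.

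Hence the update $X'$ of $X$ on any set $J$ exists, is unique, and satisfies $X \preceq X' \preceq \hat X$. By (\ref{two}) again,
$$\cR_i(X') \succeq F_i(X_i';X)=
\begin{cases}
0, & i \in J,\\
\cR_i(X), & i \notin J,
\end{cases}$$
so $X' \in \cK$. Both algorithms are sequences of updates, and (i)--(iv) follow.
\ep

The omitted hypotheses are consequences of the others. Part (i) gives (b), and Lemma \ref{uniq} with $Z=\hat X_i$ and $W=W_i(\hat X)-\cR_i(\hat X) \succeq 0$ gives (c). In particular, the shifts can be chosen without knowing $\hat X$, which removes a practical difficulty noted in \cite{RajXu17}.

The rest of this section derives the companion results by the same method. We begin with the limit.

\begin{corollary}
\label{limit}
Under the assumptions of Theorem \ref{main}, either algorithm converges to the least among the solutions $X \succeq X^{(0)}$ of (\ref{ccare}). In particular, if each $(A_i-\rho_iI,Q_i)$ is detectable and (\ref{ccare}) has a positive semidefinite solution, then the start $X^{(0)}=0$ yields the minimal one.
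\end{corollary}
\bp
By (ii) and (iv), $X^{(k)}$ has a limit $X^\infty$. Passing to the limit in the algorithm gives $\cR_i(X^\infty)=F_i(X_i^\infty;X^\infty)=0$. Any solution $X \succeq X^{(0)}$ may serve as $\hat X$, so $X^\infty \preceq X$ by (iv). For the last claim, note that $\cR_i(0)=Q_i \succeq 0$.
\ep

Next comes the decreasing case, which contains \cite[Theorems 2.2 and 2.4]{RajXu17}.

\begin{theorem}
\label{down}
Suppose that $0 \preceq \hat X \preceq X^{(0)}$, that $\cR(\hat X) \succeq 0 \succeq \cR(X^{(0)})$, and that $(A_i-\rho_iI,Q_i)$ is detectable for each $i$. Then, for either algorithm, part (i) of Theorem \ref{main} holds, and (ii)--(iv) hold with the inequalities reversed. The iterates converge to the greatest among the solutions $X$ of (\ref{ccare}) with $0 \preceq X \preceq X^{(0)}$.
\end{theorem}
\bp
Now let $\cK=\{X : X \succeq \hat X,\ \cR(X) \preceq 0\}$. For $X \in \cK$, (\ref{two}) gives $F_i(\hat X_i;X) \succeq 0 \succeq F_i(X_i;X)$. By the two lemmas, each update $X'$ of $X$ exists and is unique, its new components are stabilizing, and $\hat X \preceq X' \preceq X$. Moreover $\cR_i(X') \preceq F_i(X_i';X) \preceq 0$, so $X' \in \cK$. The iterates therefore decrease to a solution. It dominates every solution $X$ with $0 \preceq X \preceq X^{(0)}$, since such an $X$ may serve as $\hat X$.
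\ep

Finally, we compare the two algorithms and different shifts in one statement. It contains \cite[Theorems 2.5 and 2.6]{RajXu17}, which answer Ivanov's second question, and it extends \cite[Theorems 2.7 and 2.8]{RajXu17} from the first iterate to all iterates.

\begin{theorem}
\label{rate}
Let $X^{(k)}$ come from Algorithm \ref{accel} with shifts $\rho_i$. Let $Y^{(k)}$ come from either algorithm with shifts $\sigma_i \ge \rho_i$ and $Y^{(0)}=X^{(0)}$. Under the assumptions of Theorem \ref{main}, $Y^{(k)} \preceq X^{(k)}$ for all $k$. Under those of Theorem \ref{down}, $Y^{(k)} \succeq X^{(k)}$ for all $k$.
\end{theorem}
\bp
If $A_i-\rho_iI-KQ_i$ is stable, so is $A_i-\sigma_iI-KQ_i$. Thus the theorem in question applies to both sequences.

Consider the increasing case, and argue by induction on the pairs $(k,i)$ in lexicographic order. Let $X$ and $Y$ be the tuples in $\cK$ whose updates produce $X_i^{(k+1)}$ and $Y_i^{(k+1)}$. The induction hypothesis gives $Y \preceq X$; when $Y$ comes from Algorithm \ref{ricca}, this is because $Y=Y^{(k)} \preceq X^{(k)} \preceq X$. The matrix $Y_i^{(k+1)}$ is the only positive semidefinite zero of
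$$G(Z)=F_i(Z;Y)-2(\sigma_i-\rho_i)(Z-Y_i),$$
a map of the form (\ref{care}). We have $Y_i \preceq X_i \preceq X_i^{(k+1)}$ and
$$G(Y_i)=\cR_i(Y) \succeq 0, \qquad G\big(X_i^{(k+1)}\big) \preceq F_i\big(X_i^{(k+1)};X\big)=0.$$
Lemma \ref{ivp} therefore places $Y_i^{(k+1)}$ between $Y_i$ and $X_i^{(k+1)}$, as required. In the decreasing case, every matrix inequality in this induction step is reversed, and Lemma \ref{ivp} applies with $L=X_i^{(k+1)}$ and $U=Y_i$.
\ep

By Corollary \ref{limit} and Theorem \ref{down}, the two sequences have the same limit. So Theorem \ref{rate} orders their errors at every step.

\section{Numerical Results}
\label{numer}

One scalar example, in which each step has a closed form, illustrates these results.

\begin{example}
Take $n=1$, $N=2$, $A_i=Q_i=0$, and $S_i=\rho_i=\delta_{1,2}=\delta_{2,1}=1$. Then (\ref{ccare}) becomes $X_1^2=X_2$, $X_2^2=X_1$, with solutions $(0,0)$ and $(1,1)$. An update replaces $X_i$ by $\sqrt{1+2X_i+X_j}-1$, where $j \ne i$.
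\end{example}

Theorem \ref{main} applies with $X^{(0)}=(\frac12,\frac12)$ and $\hat X=(1,1)$. Table \ref{tab} lists the first iterates, which are ordered as Theorems \ref{main} and \ref{rate} predict.

\begin{table}[h!]
\begin{center}
\begin{tabular}{|c|c|c|}\hline
$k$ & Algorithm \ref{ricca} & Algorithm \ref{accel}\\ \hline
$1$ & $(0.5811,\ 0.5811)$ & $(0.5811,\ 0.6066)$\\
$2$ & $(0.6563,\ 0.6563)$ & $(0.6640,\ 0.6962)$\\
$3$ & $(0.7231,\ 0.7231)$ & $(0.7390,\ 0.7696)$\\ \hline
\end{tabular}
\caption{Iterates from $X^{(0)}=(1/2,1/2)$, rounded to four decimals.}
\label{tab}
\end{center}
\end{table}

The limit is $(1,1)$ rather than the minimal solution $(0,0)$, although (a)--(c) all hold. So the restriction to solutions above $X^{(0)}$ in Corollary \ref{limit} cannot be dropped, and the minimality asserted in \cite[Corollary 2.2]{RajXu17} has to be read with the same restriction.

\section{Concluding Remarks}
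\label{concl}

The proof separates the two kinds of assertion in the theorem of Rajasingam and Xu. Existence and all the inequalities come from the intermediate value property, while detectability serves only for uniqueness and stability. The upper solution takes over the role of stabilizability. If none is available, the solvability of the individual CAREs is a separate question, which our theorems do not address.

Apart from the two lemmas, the proof of Theorem \ref{main} uses only (\ref{two}) and the fact that $W_i(X) \succeq 0$ for $X \succeq 0$. Under the same hypotheses, it therefore applies to updates made in any order. It also applies when $\sum_{j \ne i}\delta_{i,j}X_j$ is replaced by any order-preserving map from positive semidefinite tuples to positive semidefinite matrices, the kind of perturbation suggested for study at the end of \cite{RajXu17}.

\end{document}
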